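\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sU}{\mathsf{U}}

\begin{document}

\title{A quasi-linear direct method for all Sylvester equations\\ with Toeplitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the Sylvester equation $AX+XB=C$, with dense Toeplitz matrices $A$, $B$ of order $n$ and an arbitrary matrix $C$, in an expected number of $n^2\log^{O(1)}n$ arithmetic operations, all set-up included. The method is exact and works over any field. It needs no definiteness, symmetry, spectral separation or genericity. For a singular equation it decides consistency and returns a solution if there is one. It rests on a substitute for the Fourier diagonalization of circulant matrices: every Toeplitz matrix, derogatory or not, is brought to Frobenius form by a similarity that can be applied and inverted in $n\log^{O(1)}n$ operations per vector, and constructed in $n^2\log^{O(1)}n$ operations.
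\end{abstract}

\section{Introduction}
Let $\K$ be a field. Given $A\in\K^{n\times n}$, $B\in\K^{m\times m}$ and $C\in\K^{n\times m}$, the Sylvester equation asks for a matrix $X$ such that
\begin{equation}\label{syl}
AX+XB=C .
\end{equation}
There is exactly one solution when the spectra of $A$ and $-B$ are disjoint. Separable translation-invariant problems on rectangular grids lead to \eqref{syl} with Toeplitz coefficients, which are dense for fractional and integral operators. For $m=n$ the data have about $n^2$ entries, and the left-hand side can be evaluated in $\Ot(n^2)$ operations, where $\Ot$ hides a fixed power of $\log n$. The basic question is whether the equation can be \emph{solved} at that cost.

The classical direct methods \cite{BS,GNV} ignore the structure and have cubic cost. Reduction to companion form gives the exact solution in $\Ot(n^{\omega})$ operations \cite{Kir}, where $\omega$ is the exponent of matrix multiplication. We know of no better published bound for the exact solution with general Toeplitz coefficients.

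Iterative methods, such as those based on splittings \cite{Bai}, make better use of the structure. Liu, Zhang, Ferreira and Zhang \cite{LZFZ} adapted the circulant and skew-circulant splitting (CSCS) of Ng \cite{Ng} to \eqref{syl}. Each half-step of their iteration is a Sylvester equation whose coefficients are diagonalized by fast Fourier transforms. They prove convergence when the splitting matrices satisfy definiteness conditions, at a rate that depends on their spectra. Another family of methods uses low numerical rank of off-diagonal blocks \cite{MPR,OX}, a property that Toeplitz matrices have in the Fourier basis \cite{BKW}. These methods are approximate, and their guarantees rely on symmetry or on separated spectra.

One splits $A$ and $B$ because a circulant matrix has a fast transform to canonical form, while a Toeplitz matrix seems to have none. We prove that every Toeplitz matrix has one, and that it can be found in $\Ot(n^2)$ operations (Theorem~\ref{thm:form}). A single step of the CSCS type then solves \eqref{syl}, singular or not, with $\Ot(n^2+m^2)$ operations for the set-up and $\Ot(nm)$ for each right-hand side (Theorem~\ref{thm:main}). For $m=n$ this is optimal up to logarithmic factors. The bound on the set-up is essential: a transform found by dense linear algebra would not improve on \cite{Kir}.

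The closest earlier results come from computer algebra. Products $f(T)v$, for a polynomial $f$, can be computed exactly in quasi-linear time when $T$ is quasiseparable \cite{DGPRR} or triangular Toeplitz \cite{KL}. The characteristic polynomial of a generic Toeplitz matrix can be computed in subquadratic time \cite{KPSV}. We borrow from \cite{HL,NRS} the idea of passing through bivariate polynomials whose degree falls in one variable as it rises in the other. Those works concern commuting variables and generic data. Genericity is removed for bivariate evaluation in \cite{HL2} by dividing the set of points, which has no counterpart here. The matrix $\Phi$ of Section~\ref{sec:rel} is familiar from the theory of instantons and Calogero--Moser spaces \cite{Don,Wil}, and reading invariant factors from randomized minors goes back to \cite{KKS}.

Section 2 collects definitions and two lemmas on curves. Section 3 describes the method and states the main results. Section 4 constructs the transform and bounds its cost.

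\section{Basic definitions and preliminary results}
We count arithmetic operations and zero tests in $\K$. Our algorithms have a \emph{set-up}, which depends only on the coefficient matrix and whose results are called \emph{fixed}. It is followed by an \emph{evaluation}, which is a straight-line program that is linear in the input vector.

The set-up makes $n^{O(1)}$ random choices, each of which must avoid the zeros of a nonzero polynomial of degree $n^{O(1)}$. We assume that $\K$ has at least $n^{c}$ elements, for a large enough constant $c$. By the Schwartz--Zippel lemma all choices are then good with probability at least $1/2$. The proofs assume this event, and the outcome is verified at the end. Small fields are treated in Theorem~\ref{thm:main}.

\subsection{Structured matrices}
Let $Z_0$ be the nilpotent down-shift and $Z$ the cyclic down-shift. A matrix $M$ is \emph{Toeplitz-like} if $M-Z_0MZ_0^{\top}=UV$, where $U$ has $O(1)$ columns. It is stored through its \emph{generators} $U,V$. Over any commutative ring, it is a sum of $O(1)$ products of two triangular Toeplitz matrices formed from them. Toeplitz matrices are Toeplitz-like. We use the following facts.

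\begin{itemize}
\item[(F1)] Univariate multiplication, division, extended gcd, multipoint evaluation and interpolation have quasi-linear cost. For bivariate polynomials of degrees at most $s,d\ge1$, products, exact quotients and M\"obius substitutions in each variable cost $\Ot(sd)$, and a gcd costs $\Ot(sd(s+d))$ \cite{GG}.
\item[(F2)] Sums, products, transposes, inverses and contiguous blocks of Toeplitz-like matrices are Toeplitz-like, as are $2\times2$ block matrices formed from them. Their generators, and products with vectors, cost $\Ot(n)$. If all leading principal minors are nonzero, block elimination by recursive halving yields all pivots, and generators of all block multipliers, in $\Ot(n)$ operations \cite{BA,Morf}, \cite[Chs.~4--5]{Pan}.
\item[(F3)] Suppose a matrix has at most $N$ rows and columns and consists of $O(\alpha)\times O(\alpha)$ Toeplitz blocks, or of as many Hankel blocks. Then a random vector of its kernel costs $\Ot(\alpha^2N)$ \cite{Kal}.
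\item[(F4)] The minimal polynomial of a Toeplitz-like matrix costs $\Ot(n^2)$ \cite{Wie}.
\item[(F5)] A linear straight-line program of length $\ell$ for an $n\times n$ matrix yields one of length $O(\ell+n)$ for its transpose \cite[Ch.~13]{BCS}.
\end{itemize}

\subsection{Forms and curves}
A \emph{form} is a polynomial that is homogeneous in $(x_0,x_1)$ and in $(y_0,y_1)$. Its bidegree is $\deg=(\deg_x,\deg_y)$, and bidegrees are compared componentwise. Putting $x_0=y_0=1$, $x_1=x$, $y_1=y$ identifies the forms of bidegree $(a,b)$ with the polynomials of degrees at most $(a,b)$. A \emph{function} is a quotient of forms. It is thus an element of $\K(x,y)$ together with a bidegree in $\mathbb Z^2$.

A \emph{prime} is an irreducible form, possibly $x_0$ or $y_0$. If its bidegree is $(a,b)$, its \emph{slope} is $b/a\in[0,\infty]$. A function with no pole along any prime is a form. The \emph{$F$-part} of a form $W$ is the largest divisor of $W$ composed of primes of $F$. It is found with logarithmically many gcds, by starting from $g=\gcd(W,F)$ and repeating $g\leftarrow\gcd(W,g^2)$. We never factor into primes.

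A nonzero form $\Gamma$ defines a curve in $\mathbb P^1\times\mathbb P^1$, which may be reducible and nonreduced. Congruences modulo $\Gamma$ are taken between functions whose denominators are coprime to $\Gamma$. Such a function, of bidegree $(u,w)$, is \emph{regular on $\Gamma$} if it defines a global section of $\cO(u,w)$ on this curve. Forms are regular, and so are products of regular functions. We need two standard facts \cite[Chs.~III--IV]{Har}.

\begin{itemize}
\item[(G1)] A function that is regular on $\Gamma$ and has bidegree at least $\deg\Gamma-(1,1)$ is congruent to a form. This follows from $H^1(\mathbb P^1\times\mathbb P^1,\cO(i,j))=0$ for $i,j\ge-1$.
\item[(G2)] On a prime of bidegree $(a,b)$ the sheaf $\cO(u,w)$ has degree $e=ub+wa$. If $e<0$, then $H^0=0$. If $e\ge2ab$, then $H^1=0$ and $\dim H^0=e+a+b-ab>0$. This follows from duality and Riemann--Roch, the arithmetic genus being $(a-1)(b-1)$.
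\end{itemize}

\begin{lemma}\label{lem:lift}
Let $\Gamma$ be a fixed nonzero form of bidegree $(a,b)$, and let $\psi_1,\dots,\psi_t$ be fixed functions with denominators coprime to $\Gamma$. Let $\mu_1,\dots,\mu_t$ be forms such that $\sum\psi_i\mu_i$ is congruent modulo $\Gamma$ to a form of bidegree $(k,e)\ge(a-1,b-1)$. Suppose that $(a,b)$, $(k,e)$ and all $\deg\mu_i$ are at most $(s,d)$, where $s,d\ge1$. Then such a form can be evaluated from the $\mu_i$ in $\Ot(tsd)$ operations. If $s$, $d$ and the degrees of the numerators and denominators of the $\psi_i$ are $\Ot(n)$, the set-up costs $\Ot(tn^2)$.
\end{lemma}

\begin{proof}
Make random linear changes of $(x_0,x_1)$ and of $(y_0,y_1)$. Then $\Gamma$ does not vanish at $(x,y)=(0,0)$, $(\infty,0)$ or $(0,\infty)$, and it has no common zero with a denominator on the lines $x=0$ and $y=0$. Put $E=e-b+1$. The ring $\K[x,y]/(\Gamma,y^E)$ has the basis $x^iy^j$ with $i<a$, $j<E$. The ring $\K[x,y]/(\Gamma,x^{k+1})$ has the basis $x^iy^j$ with $i\le k$, $j<b$. The denominators are units in both rings, and $y$ is a unit in the second. The set-up finds the images of the $\psi_i$, and of $y^{-E}$ in the second ring, by extended gcds and Newton iteration.

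Compute the reduced representative $\mu'$ of $\sum\psi_i\mu_i$ in the first ring. If $\mu$ is a form of the required kind, division by $\Gamma$ modulo $y^E$ gives
\[
\mu-\mu'=\Gamma q+y^E\mu'',\qquad \deg q\le(k-a,e-b),\quad \deg\mu''\le(k,b-1).
\]
So $\mu''$ is the reduced representative of $y^{-E}(\sum\psi_i\mu_i-\mu')$ in the second ring, and we compute it there. The output is $\mu'+y^E\mu''=\mu-\Gamma q$. Each reduction and product costs $\Ot(sd)$.
\end{proof}

The next lemma provides a multiplier that trades degree in $x$ for degree in $y$. It exists only on components of small slope.

\begin{lemma}\label{lem:split}
Let $\Gamma\neq0$ be a form with $\deg\Gamma\le(s,d)$, where $s,d\ge1$. In $\Ot(s^2d^2)$ operations one can find a factorization $\Gamma=\Gamma'\Gamma''$ into coprime forms, and a function $c$ of bidegree $(-s,3d)$, with these properties.
\begin{itemize}
\item[(a)] The primes of $\Gamma'$ have slope at most $3d/s$, and those of $\Gamma''$ have slope greater than $d/s$.
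\item[(b)] The function $c$ is regular on $\Gamma'$. Its numerator and denominator are coprime to $\Gamma'$ and have bidegree at most $(2s,3d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal L=\cO(-s,3d)$. Write $\Gamma=\Gamma_-\Gamma_+$, where $\Gamma_-$ collects the primes of slope at most $d/s$. Let $\pi$ be one of them, of bidegree $(a,b)$. If $\pi\Xi$ divides $\Gamma$, the degree of $\mathcal L(-\Xi)$ on $\pi$ is at least
\[
(a-2s)b+(2d+b)a\ge2ab .
\]
By (G2), this sheaf on $\pi$ has $H^1=0$ and $H^0\ne0$. The sheaf $\mathcal L(-\pi\Gamma_+)$ on the curve $\Gamma_-/\pi$ has a filtration with quotients of this kind, so its $H^1$ vanishes. Hence a nonzero section of $\mathcal L(-\Gamma_+)$ on $\pi$ extends to $\Gamma_-$. Multiplying by $\Gamma_+$ gives a section of $\mathcal L$ on $\Gamma$ that is nonzero on $\pi$.

Take independent linear forms $\ell_0,\ell_1$ in $(x_0,x_1)$, coprime to $\Gamma$, and consider
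\[
\ell_1^{2s}c_0-\ell_0^{2s}c_1=c_2\Gamma,\qquad \deg c_0=\deg c_1=(s,3d).
\]
Each solution in forms gives the section $c=c_0/\ell_0^{2s}\equiv c_1/\ell_1^{2s}$ of $\mathcal L$ on $\Gamma$. By (G1), every section arises in this way. The system has size $O(sd)$, with $O(\min(s,d))$ Toeplitz blocks in each direction. Find a random solution by (F3), and let $\Gamma''$ be the $c_0$-part of $\Gamma$. By the first paragraph, no prime of $\Gamma_-$ divides $c_0$. On every prime of $\Gamma'=\Gamma/\Gamma''$ the section $c$ is nonzero, so (G2) bounds its slope by $3d/s$.
\end{proof}

\section{Direct method}
Let $f_1\mid f_2\mid\cdots\mid f_n$ be the monic invariant factors of $yI-T$, including those equal to $1$. The Frobenius form $\mathcal F_T$ is the matrix of multiplication by $y$ on $\bigoplus_i\K[y]/(f_i)$ in the monomial bases. It is block diagonal with companion blocks. The following theorem is proved in Section 4.

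\begin{theorem}\label{thm:form}
Let $T\in\K^{n\times n}$ be Toeplitz-like. In an expected number of $\Ot(n^2)$ operations one can construct $\mathcal F_T$ and linear straight-line programs of length $\Ot(n)$ for a matrix $S_T$ and its inverse, such that
\[
S_T\,T\,S_T^{-1}=\mathcal F_T .
\]
The output is always correct.
\end{theorem}

Apply this to $A$ and $B^{\top}$. With $\widehat X=S_AXS_{B^\top}^{\top}$ and $\widehat C=S_ACS_{B^\top}^{\top}$, equation \eqref{syl} becomes $\mathcal F_A\widehat X+\widehat X\mathcal F_{B^\top}^{\top}=\widehat C$. It separates into one equation for each pair of nonconstant invariant factors $f$ of $A$ and $g$ of $B$. Reading the corresponding blocks as coefficient arrays of polynomials $\xi$ and $\gamma$, this equation is
\begin{equation}\label{block}
(x+y)\,\xi(x,y)\equiv\gamma(x,y)\pmod{f(x),\,g(y)} .
\end{equation}

\medskip\noindent\textbf{Direct method.} {\itshape Construct $S_A$ and $S_{B^\top}$. For a given $C$:
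\begin{enumerate}
\item Compute $\widehat C=S_ACS_{B^\top}^{\top}$.
\item For each block, find $q(y)$ with
\begin{equation}\label{cong}
f(-y)\,q(y)\equiv-\gamma(-y,y)\pmod{g(y)} .
\end{equation}
If there is none, report that \eqref{syl} is inconsistent. Otherwise put $\xi=(\gamma+q(y)f(x))/(x+y)$, the division being carried out in $(\K[y]/(g))[x]$.
\item Return $X=S_A^{-1}\widehat XS_{B^\top}^{-\top}$.
\end{enumerate}}

\begin{theorem}\label{thm:main}
Let $A\in\K^{n\times n}$ and $B\in\K^{m\times m}$ be Toeplitz or Toeplitz-like matrices over any field. After a set-up of expected cost $\Ot(n^2+m^2)$, for every $C$ one can decide whether \eqref{syl} is consistent, and if so find an exact solution, in $\Ot(nm)$ operations.
\end{theorem}

\begin{proof}
Steps 1 and 3 apply transforms of order $n$ to $m$ vectors and transforms of order $m$ to $n$ vectors, so they cost $\Ot(nm)$.

Step 2 is the classical treatment of companion coefficients; compare \cite{Kir}. Since $\deg_x\xi<\deg f$, equation \eqref{block} means that $(x+y)\xi=\gamma+qf$ for some $q\in\K[y]/(g)$. The right-hand side is divisible by $x+y$ exactly when \eqref{cong} holds. An extended gcd decides and solves \eqref{cong}, and synthetic division gives $\xi$. The cost is $\Ot(\deg f\deg g)$, which sums to $\Ot(nm)$.

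If $\K$ is too small, work in an extension of degree $O(\log(n+m))$. Consistency is unchanged, and a $\K$-linear projection onto $\K$, applied entrywise, turns a solution into one over $\K$.
\end{proof}

The same transforms evaluate arbitrary bivariate matrix polynomials, such as finite Gramians, and give fast eigenvector matrices.

\begin{corollary}
Let $A$ and $B$ be Toeplitz-like, with the set-up done.
\begin{itemize}
\item[(a)] For any $C$ and any scalars $\phi_{ij}$, the sum $\sum_{i<n,\,j<m}\phi_{ij}A^iCB^j$ costs $\Ot(nm)$.
\item[(b)] If $A$ is diagonalizable over $\K$ and its eigenvalues are given, then some eigenvector matrix of $A$, and its inverse, can be applied in $\Ot(n)$ operations.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), multiply each block $\gamma$ by $\sum\phi_{ij}x^iy^j$ modulo $(f,g)$. The remainders of this polynomial cost $\Ot(nm)$ in total when computed successively down the two divisibility chains. For (b), follow $S_A$ by evaluation at the roots of each invariant factor.
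\end{proof}

\section{Complexity results}
We now prove Theorem~\ref{thm:form}. Write $ZT-TZ=GH$ with $G\in\K^{n\times r}$, $H\in\K^{r\times n}$ and $r=O(1)$. After padding, we may assume that $G\mathbf e=e_1$ for a coordinate vector $\mathbf e\in\K^r$, and that $e_1^\top$ is a row of $H$. Let $\chi(x)=x^n-1$, and let $\chi_T(y)$ be the minimal polynomial of $T$. For $v\in\K^n$ put
\[
R_x=(xI-Z)^{-1},\qquad R_y=(yI-T)^{-1},\qquad \tau_v=HR_xR_yv .
\]
Write $v=\hat v(Z)e_1$ with $\deg\hat v<n$, and put $q_v=\hat v(x)\mathbf e$. We give $\tau_v$ and $q_v$ the bidegree $(-1,-1)$.

As a single fraction, $\tau_v$ has about $n^2$ coefficients. We shall write it as a sum of $O(\log n)$ fractions with $\Ot(n)$ coefficients each, and derive the transform from this representation.

\subsection{Relations between the shift and the matrix}\label{sec:rel}
Let $L$ be the least integer with $4^L>n$. For $0\le l\le L$ put $s_l=4^{L-l}$ and $d_l=4^l$, so that $n<s_ld_l\le4n$.

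\begin{lemma}\label{lem:rel}
In $\Ot(n^2)$ operations one can construct invertible $r\times r$ matrices $P_0,\dots,P_L$ of functions, with $\deg P_l=(s_l-1,d_l-1)$, that have the following properties.
\begin{itemize}
\item[(a)] The determinants $\Gamma_l=\det P_l$ and all entries of $C_{lj}=\Gamma_jP_lP_j^{-1}$ are forms. They are computed within the same bound.
\item[(b)] For every $v$ there are vectors of forms $\alpha_l,\beta_l$ with $P_l\tau_v=\alpha_l/\chi+\beta_l/\chi_T$.
\item[(c)] The entries of $P_0$ and of $\chi P_l$ are forms, and $P_l(\tau_v+q_v)$ has no pole along the primes of $\chi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(s,d)=(s_l-1,d_l-1)$. A \emph{relation} is an identity
\begin{equation}\label{rel}
pH=a\,(yI-T)+b\,(xI-Z)
\end{equation}
between polynomial row vectors $p,a,b$ of degrees at most $(s,d)$, $(s,d-1)$ and $(s-1,d)$. Put $g=p-aR_xG$ and $g'=p+bR_yG$. The rows of $P_l$ will be the vectors $g$ of $r$ relations.

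Multiply \eqref{rel} on the right by $R_xR_y$ and use $(yI-T)R_x=R_x(yI-T)+R_xGHR_x$. This gives
\begin{equation}\label{key}
gHR_xR_y=aR_x+bR_y ,
\end{equation}
which proves (b). It also gives $g(\tau_v+q_v)=aR_x(v-Gq_v)+bR_yv+pq_v$. Here $R_x(v-Gq_v)=R_x(\hat v(Z)-\hat v(x)I)e_1$ is a polynomial. Since $a=0$ when $l=0$, (c) follows.

By \eqref{key}, $g\Phi=g'$, where $\Phi=I+HR_xR_yG$. Moreover,
\[
\det\Phi=\det(I+R_xR_yGH)=\det\big(R_xR_y(xI-Z)(yI-T)\big)=1 .
\]
So any $r$ vectors $g$, from any levels, have the same determinant as the corresponding vectors $g'$. Each $g$ is a polynomial of degree at most $d$ in $y$ over $\K(x)$. Each $g'$ is a polynomial of degree at most $s$ in $x$ over $\K(y)$. The determinant is therefore a form, and (a) follows by Cramer's rule.

It remains to find $r$ independent relations. For the $k$th row $h$ of $H$ we take $p=\phi\,e_k^\top$, where $\phi=\sum_{i\le s,\,j\le d}\phi_{ij}x^iy^j$ is a nonzero solution of
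\[
\sum\phi_{ij}\,hZ^iT^j=0\quad\text{if }s\le d,\qquad\qquad
\sum\phi_{ij}\,hT^jZ^i=0\quad\text{if }s>d .
\]
It exists because $(s+1)(d+1)>n$. In the first case, dividing $\phi h$ by $xI-Z$, and the remainder by $yI-T$, gives \eqref{rel} with $a$ independent of $x$. Then $P_l$ is a nonsingular diagonal polynomial matrix plus a matrix of negative degree in $x$, so it is invertible. In the second case we divide in the other order and apply the same argument, in $y$, to $P_l\Phi$.

If $s>d$, the system for $\phi$ has $d+1=O(\sqrt n)$ Toeplitz blocks, and (F3) solves it in $\Ot(n^2)$ operations. Suppose that $s\le d$. The rows $hZ^i$, $i\le s$, generate a $T$-invariant space $\mathcal N$. Its dual $\K^n/\mathcal N^\perp$ has the same invariant factors. It is thus a direct sum of at most $s+1$ cyclic subspaces, the $t$th largest having dimension at most $n/t$. So for some, and hence for random, vectors $w_1,\dots,w_{s+1}$, it is spanned by the $T^{j'}w_t$ with $0\le j'<n/t$. The system is then equivalent to
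\[
\sum_{i,j}\phi_{ij}\,hZ^iT^{j+j'}w_t=0\qquad(1\le t\le s+1,\ 0\le j'<n/t).
\]
This has size $O(n\log n)$ and $(s+1)\times(s+1)$ Hankel blocks, with $s=O(\sqrt n)$. Its entries come from $O(n\log n)$ vectors $T^jw_t$, with one cyclic convolution each. So (F3) again gives the cost $\Ot(n^2)$.

Finally, $a$ has $O(n)$ vector coefficients. Horner's rule finds them, and each contributes $r$ convolutions to $\chi aR_xG$. The matrices $\chi P_l$ have degree $O(n)$ in each variable, so $\Gamma_l$ and $C_{lj}$ cost $\Ot(n^2)$.
\end{proof}

\subsection{Moving the poles}
A vector $\theta$ of $r$ functions is \emph{tame} along a prime $\pi$ if none of $P_0\theta,\dots,P_L\theta$ has a pole along $\pi$. By Lemma~\ref{lem:rel}(a),
\begin{equation}\label{tame}
\text{if $u$ has no pole along $\pi$, then $\Gamma_jP_j^{-1}u$ is tame along $\pi$.}
\end{equation}
A \emph{term of level $j$} is a vector $\eta=P_j^{-1}\mu/D$ of bidegree $(-1,-1)$, where $D$ is a fixed form and $\mu$ is a vector of forms. Only $\mu$ depends on the input, and $\deg\mu=\deg D+(s_j-2,d_j-2)$. The term is \emph{short} if $\deg_xD=\Ot(s_j)$ and $\deg_yD=\Ot(d_j)$. In that case $\mu$ has $\Ot(n)$ coefficients. A \emph{packet} is a pair $(\eta,F)$, where $F$ is a fixed divisor of $\Gamma_jD$ that is coprime to $\Gamma_jD/F$. It stands for the poles of $\eta$ along the primes of $F$. By \eqref{tame}, $F\eta$ is tame along these primes.

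The plan is to cancel known poles by short terms of higher and higher level, until the remaining poles lie on lines $y=\text{const}$. The next lemma replaces a packet by a term of level $l$. Poles on components of large slope must wait until $l$ is large enough, and this waiting is what makes genericity unnecessary. Put $\Theta=\chi\Gamma_0\cdots\Gamma_L$.

\begin{lemma}\label{lem:move}
Let $j\le l$, and let $\lambda\ge r$ be an integer with $\lambda=\Ot(1)$. Let $(\eta,F)$ be a packet, where $\eta=P_j^{-1}\mu/D$ is short. Suppose that $\deg_xF\le4\lambda s_l$, and that all primes of $F$ divide $\Theta$ and have slope at most $6rd_j/s_l$. After a set-up of cost $\Ot(n^2)$, one can evaluate in $\Ot(n)$ operations a short term
\[
\zeta=\Gamma_lP_l^{-1}\mu'/(\widehat F\Delta)
\]
such that $\zeta-\eta$ is tame along the primes of $F$. Here $\mu'$ is a vector of forms, $\widehat F$ has the same primes as $F$, the form $\Delta$ is coprime to $\Theta$, and
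\begin{equation}\label{degD}
\deg_x\Delta=5\lambda s_l,\qquad \deg_y\Delta\le\deg_yD+O\big(\lambda+\deg_xD/s_j\big)\,d_l .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat F$ be $F$ times the $F$-part of $\Gamma_l$, and put $(s,d)=(5\lambda s_l,30r\lambda d_j)$. Then $\deg_x\widehat F\le s$, and its primes have slope at most $d/s$, so $\deg_y\widehat F\le d$. Since $sd=\Ot(n)$, Lemma~\ref{lem:split} applies at cost $\Ot(n^2)$, and it returns $\Gamma''=1$. We obtain a function $c$ of bidegree $(-s,3d)$ that is regular on $\widehat F$, with numerator and denominator coprime to $\widehat F$.

\emph{The new denominator.} The form $W=\Gamma_l\Gamma_jD/\widehat F$ is coprime to $\widehat F$. Let $(k,e)=\deg W$ and $q=\lfloor k/s\rfloor+1$. Choose a form $\rho$ of bidegree $((q+1)s-k,\,rd_l)$ coprime to $\widehat F$. By (G1) and Lemma~\ref{lem:lift} we find a form
\[
\Delta\equiv c^q\rho W\pmod{\widehat F},\qquad \deg\Delta=(s,\;e+3dq+rd_l).
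\]
It is coprime to $\widehat F$. Adding a random multiple of $\widehat F$ makes it coprime to $\Theta$. The bound \eqref{degD} follows from $e\le\deg_yD+2rd_l$, $k\le\deg_xD+2rs_j$ and $d/s=6rd_l/s_j$.

\emph{The new numerator.} The vector $\Delta C_{lj}\mu/W\equiv c^q\rho\,C_{lj}\mu$ is regular on $\widehat F$. It equals $\widehat F\Delta P_l\eta/\Gamma_l$, and $\deg\Delta\ge\deg\Gamma_l$, so its bidegree is at least $\deg\widehat F-(1,1)$. By (G1) it is congruent to a vector of forms $\mu'$. For any such $\mu'$,
\[
\zeta-\eta=\Gamma_lP_l^{-1}\,\frac{\mu'-\Delta C_{lj}\mu/W}{\widehat F\Delta}
\]
is tame along the primes of $F$, by \eqref{tame}.

\emph{Evaluation.} A direct use of Lemma~\ref{lem:lift} would cost $\Ot(s_jd_l)$, so we first lower the $x$-degree of $\mu$. Multiply $\mu$ by a fixed form $\rho'$ in $(x_0,x_1)$, coprime to $\widehat F$, so that its $x$-degree is $2^hs$ with $h\ge0$ minimal. Cut the result into pieces of $x$-degree $s$:
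\[
\rho'\mu=\sum_{i<2^h}x_1^{is}\,x_0^{(2^h-1-i)s}\,\mu_i .
\]
In round $t=0,\dots,h-1$, replace each pair $\mu_{2i},\mu_{2i+1}$ by a vector of forms congruent modulo $\widehat F$ to
\[
c^{2^t}\big(x_0^{2^ts}\mu_{2i}+x_1^{2^ts}\mu_{2i+1}\big).
\]
This expression is regular and has bidegree $(s,\ \deg_y\mu+3d(2^{t+1}-1))$, so (G1) and Lemma~\ref{lem:lift} apply. There are $2^{h-t-1}$ pairs, all with the same multipliers. The round costs $\Ot(2^{h-t}s\,(d_j+2^td))=\Ot(s_jd_j)$.

The last round leaves $\widetilde\mu\equiv c^{2^h-1}\rho'\mu$, of $x$-degree $s$ and $y$-degree $\Ot(d_l)$. One more use of Lemma~\ref{lem:lift}, with the fixed multipliers $\Delta C_{lj}/(Wc^{2^h-1}\rho')$, gives $\mu'$ in $\Ot(s_ld_l)$ operations. All multipliers have degrees $\Ot(n)$, which gives the bound on the set-up.
\end{proof}

\begin{proposition}\label{prop:walk}
Let $v\in\K^n$. Suppose we are given short terms $\eta_0,\dots,\eta_L$, of levels $0,\dots,L$, such that $\tau_v-\sum\eta_j$ is tame along the primes of $\chi$. From them one can evaluate, in $\Ot(n)$ operations, short terms of levels $0,\dots,L$ whose sum is $\tau_v$. The set-up costs $\Ot(n^2)$. The same holds with $\chi_T$ in place of $\chi$.
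\end{proposition}

\begin{proof}
We use only parts (a) and (b) of Lemma~\ref{lem:rel}. They are preserved when $x$ and $y$ are exchanged and the levels are reversed, so it suffices to treat $\chi$. Let the denominators $D_j$ of the $\eta_j$ satisfy $\deg_xD_j\le\lambda_0s_j$, with an integer $\lambda_0=\Ot(1)$. Put $\lambda=\lambda_0+L+2r$.

We maintain a sum $\Sigma$ of short terms and a list of packets, all of whose primes divide $\Theta$. Let $\epsilon_\pi=1$ if $\pi\mid\chi$ and $\epsilon_\pi=0$ otherwise. The invariant is that, for every prime $\pi$,
\begin{equation}\label{inv}
\Sigma+\sum_{(\eta,F)\text{ in the list},\ \pi\mid F}\eta\;-\;\epsilon_\pi\tau_v\quad\text{is tame along }\pi .
\end{equation}
At the start $\Sigma=0$, and the list consists of the \emph{source packets}, which pair each $\eta_j$ with the $\chi$-part of $\Gamma_jD_j$. Then \eqref{inv} holds by the hypothesis and \eqref{tame}. Stage $l=0,\dots,L$ removes the source packet of level $l$ and creates a packet $(\theta_l,F_l)$ of level $l$, with $\theta_l$ short and
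\begin{equation}\label{degF}
\deg F_l\le(\lambda s_l,\;2rd_l).
\end{equation}
Later stages replace $F_l$ by divisors. A stage has three steps.

\emph{Step 1: select.} For each $j<l$, apply Lemma~\ref{lem:split} to the current $F_j$ with $(s,d)=(4\lambda s_l,8r\lambda d_j)$. Split the packet into $(\theta_j,F_j')$ and $(\theta_j,F_j'')$. Select the first and keep the second as the new $(\theta_j,F_j)$. Its primes have slope greater than $2rd_j/s_l$, while $\deg_yF_j\le2rd_j$. Hence now
\begin{equation}\label{thin}
\deg_xF_j<s_l .
\end{equation}
By \eqref{degF} and \eqref{thin}, the degree hypothesis of Lemma~\ref{lem:split} holds again at the next stage. Select also the source packet of level $l$, whose primes have slope $0$.

\emph{Step 2: move.} Every selected packet satisfies the hypotheses of Lemma~\ref{lem:move}. Remove these packets from the list and apply the lemma to each. Let $\zeta$ be the sum of the resulting terms, and $\Delta_l$ the product of the resulting forms $\Delta$. By the lemma and \eqref{tame}, statement \eqref{inv} holds with $\Sigma+\zeta$ in place of $\Sigma$ for all $\pi\nmid\Delta_l$. Along the primes of $\Delta_l$, both $\Sigma$ and $\Delta_l\zeta$ are tame.

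\emph{Step 3: remove the poles on $\Delta_l$.} Let $\Lambda$ be the product of the forms of the packets still in the list. We claim that
\[
\Lambda\Delta_l\big(P_l(\Sigma+\zeta)-\alpha_l/\chi\big)
\]
has no pole along any prime $\pi$. For $\pi\mid\Delta_l$ this follows from the last sentence of Step 2. For $\pi\nmid\Delta_l$ it follows from \eqref{inv}, because $\Lambda\eta$ is tame along $\pi$ for each packet occurring there, and $\epsilon_\pi P_l\tau_v-\alpha_l/\chi$ has no pole along $\pi$.

The displayed vector is therefore a vector of forms. It is congruent to $\Lambda\Delta_lP_l\zeta$ modulo $\Delta_l$, and its bidegree is at least $\deg\Delta_l-(1,1)$. Now $\Lambda\Delta_lP_l\zeta$ is a combination of the numerators $\mu'$ from Step 2, with fixed multipliers whose denominators $\widehat F$ are coprime to $\Delta_l$. So Lemma~\ref{lem:lift} evaluates a vector of forms $\mu\equiv\Lambda\Delta_lP_l\zeta\pmod{\Delta_l}$. Put
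\[
\theta_l=P_l^{-1}\mu/(\Lambda\Delta_l),\qquad F_l=\Gamma_l\Lambda,\qquad \Sigma\leftarrow\Sigma+\zeta-\theta_l ,
\]
and add $(\theta_l,F_l)$ to the list.

Along the primes of $\Delta_l$, which do not divide $\Gamma_l$, the difference $\zeta-\theta_l$ is tame by \eqref{tame}. Along the primes of $F_l$, the two occurrences of $\theta_l$ in \eqref{inv} cancel. Along all other primes $\theta_l$ is tame. So \eqref{inv} is restored.

\emph{Degrees and cost.} The bound \eqref{degF} follows from
\[
\deg_xF_l\le rs_l+ls_l+\sum_{j>l}(r+\lambda_0)s_j\le\lambda s_l,\qquad
\deg_yF_l\le rd_l+\sum_{j<l}2rd_j\le2rd_l .
\]
At most $l+1$ packets are selected, so $\deg_x\Delta_l\le5(L+1)\lambda s_l$ at every stage. With this bound, \eqref{degD} gives
\[
\deg_y\Delta_l\le\sum_{j<l}\deg_y\Delta_j+\lambda_1d_l
\]
for some $\lambda_1=\Ot(1)$ independent of $l$. Since $\sum_{j<l}d_j\le d_l/3$, induction gives $\deg_y\Delta_l\le2\lambda_1d_l$. All terms are thus short. There are $O(L^2)$ uses of Lemmas \ref{lem:split} and \ref{lem:move} and $L+1$ executions of Step 3, which proves the cost bounds.

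\emph{Termination.} After stage $L$ no source packet is left. Since $s_L=1$, both \eqref{thin} and $\deg_x\Gamma_L=0$ apply, and all remaining packet forms have $x$-degree $0$. Also, $\tau_v$ is tame along every prime not dividing $\chi\chi_T$. By \eqref{inv}, $\Sigma-\tau_v$ is tame along every prime of positive $x$-degree. Hence $P_L(\Sigma-\tau_v)$, multiplied by a suitable nonzero form in $(y_0,y_1)$, is a vector of forms of $x$-degree $-1$. It is therefore zero, and $\Sigma=\tau_v$. Finally, put the terms of each level over a common denominator.
\end{proof}

\begin{proposition}\label{prop:poly}
Let $f$ be a polynomial of degree $O(n)$. After a set-up of cost $\Ot(n^2)$, the map $v\mapsto f(T)v$ can be evaluated in $\Ot(n)$ operations.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rel}(c), $\eta_0=-q_v$ is a short term of level $0$, with denominator $x_0^ny_0$, and $\tau_v-\eta_0$ is tame along the primes of $\chi$. Proposition~\ref{prop:walk} gives $\tau_v=\sum\theta_j$ with short terms $\theta_j=P_j^{-1}\mu_j/D_j$.

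Let $w=f(T)v$. The vector $\tau_w-f(y)\tau_v=HR_xR_y(f(T)-f(y)I)v$ is polynomial in $y$. By Lemma~\ref{lem:rel}(c) it is tame along the primes of $\chi_T$. Let $h_j(y)$ be the $\chi_T$-part of $\Gamma_jD_j$, and let $\bar f_j=f\bmod h_j$. By \eqref{tame}, $(f-\bar f_j)\theta_j$ is tame along the same primes. Hence so is $\tau_w-\sum\bar f_j\theta_j$. Each $\bar f_j\theta_j$ is a short term with denominator $D_jy_0^{\deg h_j}$. The second case of Proposition~\ref{prop:walk} now expresses $\tau_w$ as a sum of short terms.

Substitute a fixed random value $y_*$ for $y$. The terms become univariate rational functions of degree $\Ot(n)$, with fixed denominators. One component of their sum is $e_1^\top R_xu$, where $u=(y_*I-T)^{-1}w$. Its coefficients of $x^{-1},\dots,x^{-n}$ are the entries of $u$, permuted. Then $w=(y_*I-T)u$.
\end{proof}

\subsection{The transform}
A Toeplitz matrix can have as many as $n$ companion blocks, so we cannot afford one use of Proposition~\ref{prop:poly} for each. We divide the blocks into $O(\log n)$ groups and treat each group through one auxiliary Toeplitz-like matrix.

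\begin{proof}[Proof of Theorem~\ref{thm:form}]
Let $\cR$ be the principal ideal domain of rational functions in $y$ with denominator coprime to $\chi_T$.

\emph{A triangular factorization.} Let $Q_1$ and $Q_2$ be random unit upper and unit lower triangular Toeplitz matrices, as in \cite{KS}. Put
\[
N=Q_1(yI-T)Q_2=yE-E',
\]
and let $\nu_i$ be the leading principal minor of order $i$, with $\nu_0=1$.

The maximal minors of the first $i$ rows of $Q_1$ are linearly independent polynomials in its entries, over every field. Indeed, by the Jacobi--Trudi identity they are distinct Schur functions \cite[\S I.3]{Mac}. The same holds for the first $i$ columns of $Q_2$. The gcd of the minors of order $i$ of $yI-T$ is $f_1\cdots f_i$. By the Cauchy--Binet formula, the value of $\nu_i/(f_1\cdots f_i)$ at each root of $\chi_T$ is thus a nonzero polynomial in the random entries. So is the coefficient of $y^i$ in $\nu_i$. We may therefore assume that $\nu_i/(f_1\cdots f_i)$ is a unit of $\cR$, and that the leading blocks of $E$ are invertible.

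Write $N=\sL\sD\sU$ with $\sL$ and $\sU$ unit triangular. Their entries are quotients of a minor of some order $i$ by $\nu_i$, so they lie in $\cR$. The pivot $\sD_i=\nu_i/\nu_{i-1}$ is $f_i$ times a unit. Define linear maps from $\K^n$ to the $n$-dimensional space $\bigoplus_i\K[y]/(f_i)$ by
\[
Sv=\big((\sL^{-1}Q_1v)_i\bmod f_i\big)_i,\qquad S'w=\big((w^\top Q_2\sU^{-1})_i\bmod f_i\big)_i .
\]
Row $i$ of $\sL^{-1}Q_1(yI-T)=\sD\sU Q_2^{-1}$ is divisible by $f_i$. Hence $ST=\mathcal F_TS$.

Let $\operatorname{res}$ denote the sum of the residues at the roots of $\chi_T$. Applying it to $w^\top R_yv=w^\top Q_2\sU^{-1}\sD^{-1}\sL^{-1}Q_1v$ gives
\[
w^\top v=\sum_i\operatorname{res}\big((S'w)_i(Sv)_i/\sD_i\big).
\]
Thus $S^{-1}=S'^{\top}\mathcal H$, where $\mathcal H$ is block diagonal with Hankel blocks $(\operatorname{res}(y^{a+b}/\sD_i))_{a,b<\deg f_i}$. The map $S'$ is obtained from $N^\top$ as $S$ is from $N$. By (F5), it suffices to evaluate $S$ quickly.

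\emph{The block multipliers.} Halve $\{1,\dots,n\}$ recursively. For a node $J$ with halves $J_1,J_2$, the diagonal block $\sL_J$ satisfies
\begin{equation}\label{tree}
\sL_J^{-1}=\begin{pmatrix}\sL_{J_1}^{-1}&0\\0&\sL_{J_2}^{-1}\end{pmatrix}
\begin{pmatrix}I&0\\-M_J&I\end{pmatrix},\qquad M_J=\sL_{J_2J_1}\sL_{J_1}^{-1}.
\end{equation}
The multiplier $M_J$ has entries in $\cR$. It is a block of $N_{21}N_{11}^{-1}$, for the partition of $N$ after index $i=\max J_1$. So it is Toeplitz-like over $\K(y)$, and $\nu_iM_J$ is a polynomial matrix of degree at most $n$.

Run the elimination of (F2) at $n+1$ random values of $y$. Interpolation gives all $\nu_i$, and hence all $f_i$ and $\mathcal H$, in $\Ot(n^2)$ operations.

We also need generators of $M_J$ with entries in $\cR$. Let $\nabla=M_J-Z_0M_JZ_0^\top$. Its rank $t=O(1)$ is read off at a random value of $y$. For random constant matrices $\Omega_1$ with $t$ columns and $\Omega_2$ with $t$ rows,
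\[
\nabla=(\nabla\Omega_1)V,\qquad V=(\Omega_2\nabla\Omega_1)^{-1}\Omega_2\nabla .
\]
To see that $V$ has entries in $\cR$, write $\nabla=U_0V_0$, where the columns of $U_0$ are an $\cR$-basis of the column module. Then $V_0$ has rank $t$ at every root of $\chi_T$. So $V_0\Omega_1$ is invertible over $\cR$, and $V=(V_0\Omega_1)^{-1}V_0$. We get $\nabla\Omega_1$ and $\Omega_2\nabla$ by interpolation, and $V$ in lowest terms, in $\Ot(n|J|)$ operations. The sum over the tree is $\Ot(n^2)$.

\emph{The groups.} Take the left halves along the rightmost branch of the tree, together with the leaf $\{n\}$. These $O(\log n)$ nodes partition $\{1,\dots,n\}$. Let $J$ be one of them, and put $k=|J|$ and $f=f_{\max J}$. At least $k$ invariant factors are multiples of $f$, so
\[
k\deg f\le n .
\]
Every $f_i$ with $i\in J$ divides $f$. It therefore suffices to evaluate, for $u=Q_1v$,
\[
(\sL^{-1}u)_J=\sL_J^{-1}(u_J-Yu_1)\bmod f,\qquad Y=N_{J1}N_{11}^{-1}=\sL_{J1}\sL_{11}^{-1}.
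\]
Here the subscript $1$ denotes all indices before $J$, and we may assume that $f\ne1$. Reduce the generators of the multipliers in the subtree of $J$ modulo $f$ during the set-up. Then \eqref{tree} applies $\sL_J^{-1}$ modulo $f$ in $\Ot(k\deg f)=\Ot(n)$ operations.

It remains to evaluate $Yu_1\bmod f$. With the constant Toeplitz-like matrices $T_1=E_{11}^{-1}E'_{11}$ and $Y_1=E_{J1}T_1-E'_{J1}$, we have
\[
Y=\big(E_{J1}+Y_1(yI-T_1)^{-1}\big)E_{11}^{-1}.
\]
Let $g$ be the largest divisor of $\det N_{11}$ coprime to $\chi_T$. Since $Y$ has entries in $\cR$, the matrix $gY$ is polynomial. It follows that
\begin{equation}\label{dd}
g(y)\,Y_1(yI-T_1)^{-1}=Y_1\big(g(y)I-g(T_1)\big)(yI-T_1)^{-1},
\end{equation}
because the difference of the two sides is both polynomial and strictly proper.

Let $M$ be multiplication by $y$ on $(\K[y]/(f))^k$, let $\iota$ be the inclusion of $\K^k$ in this space, and put
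\[
T'=\begin{pmatrix}M&\iota Y_1\\0&T_1\end{pmatrix}.
\]
The upper right block of $g(T')$ is $\sum_{a,b}g_{a+b+1}M^a\iota Y_1T_1^b$, which is \eqref{dd} modulo $f$. Identify $y^je_{i+1}$ with $z^{kj+i}$. Then $\iota$ is a Toeplitz matrix, and $M$ is multiplication by $z^k$ modulo $f(z^k)$. As $M$ commutes with a companion matrix, it is Toeplitz-like. So $T'$ is Toeplitz-like of order at most $2n$.

Proposition~\ref{prop:poly}, applied to $T'$ and $g$, evaluates \eqref{dd} modulo $f$ on a vector in $\Ot(n)$ operations, with a set-up of cost $\Ot(n^2)$. Since $g$ is invertible modulo $f$, this yields $Yu_1\bmod f$. Summing over the groups gives the stated costs for $S_T=S$.

\emph{Verification.} Apply the two programs to all coordinate vectors. Check that they are mutually inverse, that $ST=\mathcal F_TS$, and that $f_i\mid f_{i+1}$. This costs $\Ot(n^2)$. If a check fails, or if the set-up breaks down or exceeds its cost bound, start again. The expected number of attempts is at most two.
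\end{proof}

\section{Conclusions}
Every Toeplitz matrix has a quasi-linear transform to its Frobenius form, and this transform can be constructed in quasi-quadratic time. As a result, every Sylvester equation with Toeplitz coefficients of comparable orders can be decided and solved exactly in a number of operations that is quasi-linear in the size of its right-hand side. The count does not depend on any spectral property of the coefficients.

These are bounds in exact arithmetic. We have not optimized the logarithmic factors, which are large, and we make no claim about floating-point stability or practical speed relative to the CSCS iteration.

\begin{thebibliography}{99}\small
\bibitem{Bai} Z.-Z. Bai, On Hermitian and skew-Hermitian splitting iteration methods for continuous Sylvester equations, \emph{J. Comput. Math.} 29 (2011), 185--198.
\bibitem{BS} R. H. Bartels and G. W. Stewart, Solution of the matrix equation $AX+XB=C$, \emph{Comm. ACM} 15 (1972), 820--826.
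\bibitem{BKW} B. Beckermann, D. Kressner and H. Wilber, Compression properties for large Toeplitz-like matrices, arXiv:2502.09823.
\bibitem{BA} R. R. Bitmead and B. D. O. Anderson, Asymptotically fast solution of Toeplitz and related systems of linear equations, \emph{Linear Algebra Appl.} 34 (1980), 103--116.
\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.
\bibitem{DGPRR} C. De Sa, A. Gu, R. Puttagunta, C. R\'e and A. Rudra, A two-pronged progress in structured dense matrix vector multiplication, \emph{Proc. SODA} 2018; arXiv:1611.01569.
\bibitem{Don} S. K. Donaldson, Instantons and geometric invariant theory, \emph{Comm. Math. Phys.} 93 (1984), 453--460.
\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.
\bibitem{GNV} G. H. Golub, S. Nash and C. Van Loan, A Hessenberg--Schur method for the problem $AX+XB=C$, \emph{IEEE Trans. Automat. Control} 24 (1979), 909--913.
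\bibitem{Har} R. Hartshorne, \emph{Algebraic Geometry}, Springer, 1977.
\bibitem{HL} J. van der Hoeven and G. Lecerf, Fast amortized multi-point evaluation, \emph{J. Complexity} 67 (2021).
\bibitem{HL2} J. van der Hoeven and G. Lecerf, Amortized bivariate multi-point evaluation, \emph{Proc. ISSAC} 2021.
\bibitem{Kal} E. Kaltofen, Asymptotically fast solution of Toeplitz-like singular linear systems, \emph{Proc. ISSAC} 1994, 297--304.
\bibitem{KKS} E. Kaltofen, M. S. Krishnamoorthy and B. D. Saunders, Parallel algorithms for matrix normal forms, \emph{Linear Algebra Appl.} 136 (1990), 189--208.
\bibitem{KS} E. Kaltofen and B. D. Saunders, On Wiedemann's method of solving sparse linear systems, \emph{Proc. AAECC-9}, LNCS 539, Springer, 1991, 29--38.
\bibitem{KPSV} P. Karpman, C. Pernet, H. Signargout and G. Villard, Computing the characteristic polynomial of generic Toeplitz-like and Hankel-like matrices, \emph{Proc. ISSAC} 2021; arXiv:2104.02497.
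\bibitem{KL} Y. Kinoshita and B. Li, Power series composition in near-linear time, \emph{Proc. FOCS} 2024.
\bibitem{Kir} P. Kirrinnis, Fast algorithms for the Sylvester equation $AX-XB^T=C$, \emph{Theoret. Comput. Sci.} 259 (2001), 623--638.
\bibitem{LZFZ} Z. Liu, F. Zhang, C. Ferreira and Y. Zhang, On circulant and skew-circulant splitting algorithms for (continuous) Sylvester equations, arXiv:2108.03312.
\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{MPR} S. Massei, D. Palitta and L. Robol, Solving rank structured Sylvester and Lyapunov equations, arXiv:1711.05493.
\bibitem{Morf} M. Morf, Doubling algorithms for Toeplitz and related equations, \emph{Proc. ICASSP} 1980, 954--959.
\bibitem{NRS} V. Neiger, J. Rosenkilde and G. Solomatov, Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation, \emph{Proc. ISSAC} 2020; arXiv:2003.12468.
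\bibitem{Ng} M. K. Ng, Circulant and skew-circulant splitting methods for Toeplitz systems, \emph{J. Comput. Appl. Math.} 159 (2003), 101--108.
\bibitem{OX} X. Ou and J. Xia, SuperDC: stable superfast divide-and-conquer eigenvalue decomposition, arXiv:2108.04209.
\bibitem{Pan} V. Y. Pan, \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser, 2001.
\bibitem{Wie} D. Wiedemann, Solving sparse linear equations over finite fields, \emph{IEEE Trans. Inform. Theory} 32 (1986), 54--62.
\bibitem{Wil} G. Wilson, Collisions of Calogero--Moser particles and an adelic Grassmannian, \emph{Invent. Math.} 133 (1998), 1--41.
\end{thebibliography}

\end{document}
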